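# Matching Upper and Lower Bounds for Deterministic Newton-Type Methods for Z-Matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Implicit time-stepping for a differential linear complementarity system with a Z-matrix $A\in\mathbb R^{n\times n}$ requires the least element solution of a linear complementarity problem. Chandrasekaran's algorithm, which is a Newton method, finds it with at most $n$ linear systems. We prove that this method has optimal worst-case order among all deterministic methods that access $A$ only through linear systems in which $A$ occurs once. If the principal submatrix on the support of the solution has condition number at most $K$, the optimal number of such systems for relative accuracy $\epsilon$ is of order $\min\{n,K\log(1/\epsilon)\}$. If the systems may contain $A$ and $A^T$ a bounded number of times, and $n$ exceeds a fixed power of $K/\epsilon$, the optimal order is $K\log(1/\epsilon)$ in general and $\sqrt K\log(1/\epsilon)$ for symmetric $A$. The same method attains both. We then consider arbitrary parallel algorithms, modelled by Boolean circuits of quasi-polynomial size that read all the data. At constant accuracy, the exponents $1$ and $1/2$ of $K$ in their depth can be lowered if and only if every Boolean circuit admits a polynomial reduction of depth at quasi-polynomial cost in size.

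**Key Words:** linear complementarity problem; Z-matrix; least element solution; generalized Newton method; lower complexity bound; parallel complexity

**Mathematics Subject Classification:** 90C33; 49M15; 90C60; 68Q17

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be a Z-matrix, that is, a matrix with nonpositive off-diagonal entries. The differential linear complementarity system

$$\dot u=Qu+Cy+f(t),\qquad \min(y,\,Ay+Bu+g(t))=0 \tag{1.1}$$

is commonly integrated by the implicit Euler scheme. A step of length $h$ from $u^l$ asks for a solution of

$$(I-hQ)u-hCy=u^l+hf(t_{l+1}),\qquad \min(y,\,Ay+Bu+g(t_{l+1}))=0. \tag{1.2}$$

The nonlinear part of (1.2) is the linear complementarity problem with a Z-matrix (ZLCP)

$$x\ge0,\qquad Ax+q\ge0,\qquad x^T(Ax+q)=0. \tag{1.3}$$

If the set $\{x\ge0\mid Ax+q\ge0\}$ is nonempty, it has a least element $x^*$, and $x^*$ solves (1.3) [8]. In particular, $x^*$ solves a linear program [14].

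Chen and Xiang [7] and Sun and Yang [20] built generalized Newton methods for (1.2) on this least element solution. Sun and Yang proved that a solution is the least one exactly when the principal submatrix on its support is an M-matrix. They compute it by a Newton method which, in its simplest form, is Chandrasekaran's algorithm [5]. The finite termination bound for this method is linear in $n$.

It is natural to ask whether a better choice of linear systems could do much better. Slow examples for a particular active set rule, such as those studied in [17], do not decide this. Indeed, for symmetric M-matrices an interior point method needs only about $n^{1/3}$ systems [21], and the Laplacian case can be solved in nearly linear time [6]. A related M-matrix scaling problem needs only polylogarithmically many systems [12]. To our knowledge, no lower bound for Z-matrices has been published that applies to all Newton-type methods.

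In this paper we prove such bounds and show that they are attained. They are stated in terms of the condition number of the M-matrix in Sun and Yang's characterization,

$$\kappa(A,q)=\|A_{\mathcal I\mathcal I}\|\,\|A_{\mathcal I\mathcal I}^{-1}\|,\qquad \mathcal I=\{i\mid x_i^*>0\}.$$

Let $\mathcal Z(n,K)$ be the class of solvable ZLCPs of order $n$ such that $A$ has a positive diagonal, $q\not\ge0$ and $\kappa(A,q)\le K$. Let $\mathcal Z_s(n,K)$ be the subclass with $A=A^T$. An *$\epsilon$-solution* is a vector $x$ with $\|x-x^*\|\le\epsilon\|x^*\|$.

We model a linear solve as follows. A *query of width $r$* specifies matrices $M,U_l,V_l$, and for each $l$ a choice of $A^{(l)}\in\{A,A^T\}$. Its answer is a nonzero vector $z$ with

$$\Big(M+\sum_{l=1}^rU_lA^{(l)}V_l\Big)z=0,\qquad M\in\mathbb R^{d\times(d+1)}, \tag{1.4}$$

where $d$ is arbitrary. If the matrix in (1.4) is $[W,-b]$ with $W$ nonsingular, the answer is a multiple of $(W^{-1}b,1)$. A query is *simple* if $r=1$ and $A^{(1)}=A$.

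A *deterministic method* knows $n,K,\epsilon$ and $q$, and learns about $A$ only through queries. It may compute anything between queries, and it must succeed for every valid sequence of answers.

Simple queries include products $Av$, systems with principal submatrices, and systems with $D_1+D_2A$ for any known $D_1,D_2$. These are the systems of the usual semismooth, smoothing and primal-dual interior point methods for (1.3). The block Newton system for (1.2) in [20] is also simple. Width two covers the Newton systems of interior point methods for the associated linear program. A batch of systems solved in parallel is one query of larger width.

Our results are the following.

1. For deterministic methods with simple queries, the optimal number of queries on $\mathcal Z(n,K)$ is of order $\min\{n,K\log(1/\epsilon)\}$ (Theorems 2.1 and 3.1). For $K=n$, a number of systems linear in $n$ is therefore necessary even for $\epsilon=1/8$ and polynomially bounded data.

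2. For deterministic methods with queries of fixed width, and $n$ at least a fixed power of $K/\epsilon$, the optimal order is $K\log(1/\epsilon)$ on $\mathcal Z(n,K)$ and $\sqrt K\log(1/\epsilon)$ on $\mathcal Z_s(n,K)$ (Theorems 2.1 and 3.2).

3. For Boolean circuits of quasi-polynomial size that read all entries and compute a $1/5$-solution, the exponents $1$ and $1/2$ of $K$ in the depth can be lowered if and only if all circuits admit polynomial depth reduction at quasi-polynomial size (Theorem 4.2).

The first two results are unconditional, and the Newton method attains all the orders in them.

The proofs in Section 3 use a resisting oracle in the sense of Nemirovsky and Yudin [15]; see [1] for second-order oracles in smooth optimization. Rotations, the usual tool for such arguments, destroy the Z-property, so we hide a path in the matrix by other means.

Section 4 uses the sum-check protocol [13] in the layer-by-layer form of [10]; see also [9]. It also uses the notion of an unambiguous proof [19] and Bennett's erasure of intermediate results [2]. P-hardness of exact dynamic programming is classical [16], and probabilistic proof systems were applied to approximate linear programming in [11]. The contribution here is to realize such a proof system by a symmetric Z-matrix with a condition number of the sharp order.

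Subsection 1.1 fixes notation. Section 2 gives the upper bounds, Section 3 the query lower bounds, and Section 4 the results on parallel algorithms. Section 5 lists what remains open.

### 1.1 Notation and preliminary lemmas

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\pi_X$ is the orthogonal projector onto a subspace $X$. Inequalities are componentwise. An M-matrix is always nonsingular, and $\log$ has base two.

**Lemma 1.1** ([4]). *A Z-matrix $W$ is an M-matrix if and only if $Wv>0$ for some $v>0$, and if and only if $W^{-1}$ exists and is nonnegative. Principal submatrices of M-matrices are M-matrices, and symmetric M-matrices are positive definite.*

**Lemma 1.2** ([20, Theorem 2.1]). *Let $A$ be a Z-matrix with positive diagonal and let $q\not\ge0$. A solution of (1.3) with support $\mathcal I$ is the least element solution if and only if $A_{\mathcal I\mathcal I}$ is an M-matrix.*

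## 2 On the rate of the Newton method for ZLCP (1.3)

We consider the Newton method of [20], started at zero and without its optional degenerate indices.

**Algorithm 2.1.**

0. Set $x^0=0$, $\alpha^0=\emptyset$ and $k:=0$.
1. Let $\nu^k=\{i\mid(Ax^k+q)_i<0\}$ and $\alpha^{k+1}=\alpha^k\cup\nu^k$.
2. Compute $x^{k+1}$ from $(Ax+q)_i=0$ for $i\in\alpha^{k+1}$ and $x_i=0$ for $i\notin\alpha^{k+1}$.
3. Set $k:=k+1$ and return to Step 1.

One simple query, with unknowns $x$ and $Ax+q$, performs an iteration.

**Theorem 2.1.** *On $\mathcal Z(n,K)$, the iterate $x^k$ is an $\epsilon$-solution whenever*

$$k\ge\min\{n,\ \lceil2K\rceil\lceil\log(1/\epsilon)\rceil\}.$$

*On $\mathcal Z_s(n,K)$ the same holds with $\sqrt K$ in place of $K$.*

*Proof.* Put $v^k=x^*-x^k$, $d^k=x^{k+1}-x^k$ and $r^k=\max(0,-Ax^k-q)$.

Suppose that $0\le x^k\le x^*$ and $\alpha^k\subseteq\mathcal I$. For $i\notin\mathcal I$, the Z-property gives $(Ax^k+q)_i\ge(Ax^*+q)_i\ge0$. Hence $\alpha=\alpha^{k+1}\subseteq\mathcal I$, and $A_{\alpha\alpha}$ is an M-matrix. From $A_{\alpha\alpha}d^k_\alpha=r^k_\alpha$ we get $d^k\ge0$. Since $(Av^{k+1})_\alpha=0$ and $v^{k+1}\ge0$ outside $\alpha$, we also get $v^{k+1}\ge0$. Thus the iterates are well defined and increase below $x^*$. If $\nu^k$ is empty, then $x^k$ is feasible and equals $x^*$. So $x^n=x^*$.

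Now restrict all vectors to $\mathcal I$, and put $W=A_{\mathcal I\mathcal I}$ and $\omega=\|W\|$. We have

$$Wv^k\le r^k\le\omega d^k.$$

Hence $v^{k+1}\le Jv^k$, where $J=I-W/\omega\ge0$. By monotonicity of the errors,

$$(m+1)v^{k+m}\le\sum_{j=0}^mJ^jv^k=\omega W^{-1}(I-J^{m+1})v^k\le\omega W^{-1}v^k.$$

The error is therefore halved every $\lceil2K\rceil$ iterations.

Let $A$ be symmetric. Put $E_j=(v^j)^TWv^j$ and $b_j=\|x^*_{\nu^j}\|$. The vector $r^j$ is supported on $\nu^j$, where $v^j=x^*$. Thus $E_j\le(r^j)^Tv^j\le\|r^j\|b_j$. Since $Wv^{j+1}$ vanishes on the support of $d^j$,

$$\|r^j\|^2\le\|Wd^j\|^2\le\omega(d^j)^TWd^j=\omega(E_j-E_{j+1}).$$

If $E_{k+m}>0$, it follows for $k\le j<k+m$ that

$$\frac1{E_{j+1}}-\frac1{E_j}\ge\frac{E_j-E_{j+1}}{E_j^2}\ge\frac1{\omega b_j^2}.$$

The sets $\nu^j$ with $j\ge k$ are disjoint and $x^k$ vanishes on them, so $\sum_{j\ge k}b_j^2\le\|v^k\|^2$. Summation and the Cauchy–Schwarz inequality give $E_{k+m}\le\omega\|v^k\|^2/m^2$. Hence $\|v^{k+m}\|\le\sqrt K\,\|v^k\|/m$. □

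**Remark 2.1.** The first estimate is the familiar comparison of policy iteration with value iteration. Active set expansions of the same kind occur in recent algorithms for regularized PageRank [22], including accelerated ones [23], and we claim no priority for the square-root rate. Theorem 2.1 serves as the benchmark for the lower bounds.

## 3 Lower bounds for deterministic Newton-type methods

Both proofs in this section modify the matrix while answering queries, always keeping earlier answers valid. At any stage, the construction can be completed by dummy queries to a problem in the class. At the end we complete it in two ways, with the same $q$, so that the least element solutions satisfy

$$\|x'-x''\|>\epsilon(\|x'\|+\|x''\|). \tag{3.1}$$

No vector is an $\epsilon$-solution of both problems.

### 3.1 Simple queries in every dimension

Fix $\rho,\beta\in(0,1)$. We begin with a geometric lemma.

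**Lemma 3.1.** *Let $\|a\|^2,\|b\|^2\ge36/37$, $|a^Tb|\le1/37$ and $\|u\|\le\|v\|$. Then at least one of*

$$\operatorname{dist}(a,\mathbb Ru),\qquad\operatorname{dist}(b,\mathbb Rv),\qquad\operatorname{dist}(a,\mathbb R(\rho u+\beta v))$$

*is at least $\beta/5$.*

*Proof.* Otherwise $u$, $v$ and $\rho u+\beta v$ are nonzero, and the three corresponding angles have sine below $0.21\beta$. Then

$$\beta\operatorname{dist}(v,\mathbb Ra)\le\operatorname{dist}(\rho u+\beta v,\mathbb Ra)+\operatorname{dist}(u,\mathbb Ra)\le0.63\beta\|v\|.$$

The sine of the angle between lines satisfies the triangle inequality. So the angle between $a$ and $b$ has sine at most $0.84$. But its cosine is at most $1/36$ in absolute value, a contradiction. □

Fix also $\Lambda>0$ and an integer $N$. A *state of length $t$* consists of distinct indices $i_0=1,i_1,\dots,i_t,j_1,\dots,j_t$, a subspace $X\subseteq\mathbb R^N$ with $\dim X\le t$, and a matrix

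$$P=\Lambda\mathbf 1w^T+E\in\mathbb R^{N\times N},$$

subject to three conditions.

(S1) We have $w_{i_s}=0$ for $s\le t$, all other entries of $w$ lie in $[1/4,7/4]$, and $\|w-\mathbf 1\|^2\le3t+1$.

(S2) We have $Ee_{i_t}=0$, and $Ee_{i_s}=\rho e_{i_{s+1}}+\beta_se_{j_{s+1}}$ with $\beta_s\in\{0,\beta\}$ for $s<t$. Moreover, $\operatorname{rank}E\le t$ and $\|E\|_F\le16t/\beta$.

(S3) There is $\psi\perp X$ with $\psi_{i_t}=1$, $\psi_{i_s}=0$ for $s<t$, and $\|\psi\|\le5/\beta$.

The indices $i_s$ form the hidden path, and $X$ records the vectors on which $P$ must not change. Condition (S3) says that the last column of the path can still be altered. The choice $w=\mathbf 1-e_1$, $E=0$, $X=\{0\}$ is a state of length zero.

**Proposition 3.1.** *Let a state of length $t$ be given, with $N\ge1200(t+1)$. Let $(M,U,V)$ be a simple query to $P$, and let $\mathcal B$ be a set of at most $N/4$ indices. Then there are a state of length $t+1$ extending the given indices, and a unit vector $z$, such that*

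$$i_{t+1}\notin\mathcal B,\qquad P'=P\ \text{ on }X,\qquad(M+UP'V)z=0,\qquad X'=X+\mathbb RVz.$$

*Proof.* Assume first that $W=M+UPV$ has full row rank. Let $z^0$ span its kernel, let $W^+$ be a right inverse, and put $T=VW^+U$. For any $P'$, a vector $z$ in the kernel of $M+UP'V$ satisfies $Wz=-U(P'-P)Vz$. Hence

$$Vz\in\mathbb RVz^0+T\operatorname{range}(P'-P). \tag{3.2}$$

Let $Y$ be the span of the following:

- the spaces $X$, $T\operatorname{range}E$ and $\operatorname{range}E^T$;
- the vectors $Vz^0$, $T\mathbf 1$ and $w-\mathbf 1$;
- all $e_l$ with $|w_l-1|>1/2$.

The last family contains $e_{i_0},\dots,e_{i_t}$ and has at most $12t+4$ members. So $\dim Y\le15t+7$. Put $\Pi=I-\pi_Y$.

Call $i$ *good* if

$$\Pi_{ii}\ge\tfrac{36}{37},\qquad\|Ee_i\|^2\le4\|E\|_F^2/N,\qquad i\notin\mathcal B\cup\{j_1,\dots,j_t\}.$$

At most $37(15t+7)+N/2+t\le N-2$ indices are not good. A good index satisfies $|w_i-1|\le1/2$, because otherwise $\Pi e_i=0$. In particular, it is not on the path.

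Take two good indices $i\ne j$, ordered so that $\|\Pi Te_i\|\le\|\Pi Te_j\|$. Since $\pi_Y$ is positive semidefinite, $|\Pi_{ij}|\le1/37$. Apply Lemma 3.1 to $\Pi e_i,\Pi e_j,\Pi Te_i,\Pi Te_j$. After exchanging $i$ and $j$ if necessary, we obtain $\zeta=\rho e_i+\beta_te_j$ with $\beta_t\in\{0,\beta\}$ and

$$\operatorname{dist}(e_i,\ Y+\mathbb RT\zeta)\ge\beta/5. \tag{3.3}$$

Set $i_{t+1}=i$, $j_{t+1}=j$ and $\phi=\Pi e_i/\Pi_{ii}$. Then $\phi\perp Y$, $\phi_i=1$ and $\|\phi\|^2\le37/36$, so $|\phi_l|\le1/6$ for $l\ne i$. Define

$$R=I-e_i\phi^T,\qquad w'=w-w_i\phi,\qquad E'=(E+\zeta\psi^T)R.$$

Thus $P'=(P+\zeta\psi^T)R$. The matrix $R$ fixes $Y$ and annihilates $e_i$. This gives $P'=P$ on $X$, the zero entries in (S1), and the column identities and rank bound in (S2).

Entries of $w$ outside $[1/2,3/2]$ do not change. All others, except the $i$th, change by at most $1/4$. Since $\phi\perp w-\mathbf 1$,

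$$\|w'-\mathbf 1\|^2=\|w-\mathbf 1\|^2+w_i^2\|\phi\|^2\le3t+4.$$

This proves (S1). Since $E\phi=0$, we have $\|ER\|_F^2=\|E\|_F^2+\|Ee_i\|^2\|\phi\|^2$. Therefore

$$\|E'\|_F\le(1+3/N)\|E\|_F+\|\zeta\|\,\|\psi-\psi_i\phi\|\le(1+3/N)\frac{16t}\beta+\frac{15}\beta\le\frac{16(t+1)}\beta,$$

which completes (S2).

Let $z$ be any unit kernel vector of $M+UP'V$. The range of $P'-P$ lies in $\mathbb R\mathbf 1+\operatorname{range}E+\mathbb R\zeta$. By (3.2), $X'\subseteq Y+\mathbb RT\zeta$. Project $e_i$ onto the orthogonal complement of the latter space and scale its $i$th entry to one. By (3.3), the resulting vector $\psi'$ satisfies (S3).

If $W$ does not have full row rank, apply the above to a sequence $M_\mu\to M$ for which it does. Along a subsequence, $i,j,\beta_t$ are constant and the bounded quantities $w',E',\psi',z$ converge. All required conditions are closed, so they hold in the limit. □

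**Theorem 3.1.** *Let $K\ge2$ and $0<\epsilon\le1/8$. If a deterministic method finds an $\epsilon$-solution of every problem in $\mathcal Z(n,K)$ with at most $k$ simple queries, then*

$$k+1>\min\Big\{\frac n{4800},\ \frac{K-1}4\ln\frac1{4\epsilon}\Big\}.$$

*This holds even if $A$ is known to have unit diagonal and entries of absolute value at most $2n^2/\epsilon^2$.*

*Proof.* Suppose that the inequality fails. Put

$$N=\lfloor n/2\rfloor,\qquad\rho=\frac{K-1}{K+1},\qquad\beta=\frac{\epsilon^2}n,\qquad\Lambda=\frac n\beta.$$

Then $N\ge1200(2k+1)$. Since $\ln(1/\rho)\le2/(K-1)$, also $\rho^{2k+2}\ge4\epsilon$. To a state we associate

$$A=\begin{pmatrix}I&-P\\-\rho I&I\end{pmatrix},\qquad q_1=-1,\qquad q_l=2\beta\quad(l\ne1).$$

For odd $n$ we add a decoupled unknown with diagonal entry one. A simple query to $A$ is a simple query to $P$.

Consider a state of length $2k+1$. We have $\|E\|_F\le\Lambda/4$, so (S1) and (S2) put every entry of $P$ in $[0,2\Lambda]$. Hence $A$ is a Z-matrix with the stated bounds. On the ordered set

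$$\mathcal I=(i_0,\ N+i_0,\ i_1,\ N+i_1,\ \dots,\ i_{2k+1},\ N+i_{2k+1})$$

we have $A_{\mathcal I\mathcal I}=I-\rho J$, where $J$ is the lower shift matrix. This is an M-matrix with condition number at most $(1+\rho)/(1-\rho)=K$.

The entries of $u=-A_{\mathcal I\mathcal I}^{-1}q_{\mathcal I}$ satisfy $u_0=1$ and $u_{s+1}=\rho u_s-2\beta$. For $s\le4k+3$ we have $2s\beta\le\epsilon^2\le\rho^s/16$, and so

$$\tfrac{15}{16}\rho^s\le u_s\le\rho^s.$$

Extend $u$ by zeros to a vector $x$. Because the $j_s$ are distinct, $(Ax+q)_l\ge\beta$ for $l\notin\mathcal I$. By Lemma 1.2, $x=x^*$, and the problem lies in $\mathcal Z(n,K)$.

Answer the $k$ queries by Proposition 3.1, and continue with dummy queries to length $2k+1$. Then return to length $k$ and continue again, with $\mathcal B$ equal to the set of new path indices of the first continuation. Both final problems agree with all answers, and the last $2k+2$ positions of their supports are disjoint. With $\Sigma=\sum_{s<2k+2}\rho^{2s}$, their solutions satisfy

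$$\|x'\|^2=\|x''\|^2\le2\Sigma,\qquad\|x'-x''\|^2\ge2\big(\tfrac{15}{16}\big)^2\rho^{4k+4}\Sigma.$$

Thus $\|x'-x''\|\ge\frac{15}4\epsilon\|x'\|$, which gives (3.1). □

### 3.2 Transposes, wider queries and symmetric matrices

The large columns used above would be exposed by a product with $A^T$. We now hide the path among small entries instead, at the cost of a higher dimension.

**Lemma 3.2.** *For each $m$ there is $c_m$ with the following property. If $0<\theta\le1$ and $f\ge0$ is a univariate polynomial of degree at most $m$, then each of $\int_0^\theta f$ and $\int_1^{1+\theta}f$ is at most $c_m\theta^{-m}$ times the other.*

*Proof.* By equivalence of norms, the coefficients of $F(s)=f(\theta s)$ are bounded by a constant times $\int_0^1F$. The interval $[1,1+\theta]$ corresponds to an interval of length one inside $[0,2/\theta]$. This proves one inequality, and reflection gives the other. □

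Let $\sigma=1$ in the symmetric case and $\sigma=0$ otherwise. Fix $0<\gamma\le1/(1+\sigma)$ and $0<\theta\le1$. For width $r$, put

$$\Gamma=c_{4r^2}\theta^{-4r^2},\qquad N=\lfloor2r\Gamma^2/\theta^2\rfloor+1.$$

**Proposition 3.2.** *Let $P\in\mathbb R^{n\times n}$, a subspace $X$, an index $a$ with $\|\pi_Xe_a\|\le\theta$, an index set $\mathcal B$, and a query of width $r$ be given. Suppose that*

$$n\ge4N^2\theta^{-2}\dim X+N+|\mathcal B|. \tag{3.4}$$

*Then there are $i\notin\mathcal B$, a matrix $P'$, and an answer $z$ to the query for $A=I-P'$, such that:*

*(i) $P'-P$ and its transpose vanish on $X$, and $P'-P$ is symmetric if $\sigma=1$;*

*(ii) all entries of $P'-P-\gamma(e_ie_a^T+\sigma e_ae_i^T)$ have absolute value at most $3\theta$;*

*(iii) $X'=X+\operatorname{span}(V_1z,\dots,V_rz)$ satisfies $\|\pi_{X'}e_i\|\le\theta$.*

*Proof.* Since $\sum_j\|\pi_Xe_j\|^2=\dim X$, condition (3.4) gives a set $\mathcal S$ of $N$ indices outside $\mathcal B$ with $\|\pi_Xe_j\|\le\theta/(2N)$. Put $\Pi=I-\pi_X$ and $\psi=\Pi e_a$. For $\xi$ supported on $\mathcal S$, define

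$$P(\xi)=P+\gamma\big((\Pi\xi)\psi^T+\sigma\psi(\Pi\xi)^T\big).$$

Every $P(\xi)$ satisfies (i). Let $\Omega=[0,\theta]^{\mathcal S}$, and let $\Omega_i=\Omega+e_i$ for $i\in\mathcal S$. For $\xi\in\Omega_i$ we have $\|\Pi\xi-e_i\|_\infty\le2\theta$. Also $\|\psi-e_a\|\le\theta$ and $\|\psi\|\le1$. So (ii) holds throughout $\Omega_i$.

The matrix (1.4) for $A=I-P(\xi)$ is affine in $\xi$, and the coefficient of each $\xi_j$ has rank at most $2r$. Its minors therefore have degree at most $2r$ in each variable. Take a largest minor that is not identically zero, together with one further column. Cramer's rule gives a polynomial kernel vector $z(\xi)\not\equiv0$ with the same degree bound.

Let the columns of $Z(\xi)$ be a maximal subfamily of the vectors $\Pi V_lz(\xi)$ that is independent over the field of rational functions. Put

$$g=\det(Z^TZ),\qquad f_i=e_i^TZ\operatorname{adj}(Z^TZ)Z^Te_i,$$

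with $g=1$ and $f_i=0$ if the subfamily is empty. These polynomials are nonnegative and have degree at most $4r^2$ in each variable. They satisfy $g\not\equiv0$ and $\sum_if_i\le rg$. Wherever $g(\xi)>0$, the columns of $Z(\xi)$ span all the $\Pi V_lz(\xi)$, and therefore

$$\|\pi_{X'}e_i\|^2=\|\pi_Xe_i\|^2+f_i(\xi)/g(\xi). \tag{3.5}$$

Choose $i\in\mathcal S$ with $\int_\Omega f_i\le(r/N)\int_\Omega g$. Two applications of Lemma 3.2 in the variable $\xi_i$ give

$$\int_{\Omega_i}f_i\le\frac{r\Gamma^2}N\int_{\Omega_i}g<\frac{\theta^2}2\int_{\Omega_i}g.$$

So $f_i<\theta^2g/2$ on a subset of $\Omega_i$ of positive measure. Choose $\xi$ in this subset with $z(\xi)\ne0$. Then (3.5) gives (iii). □

**Theorem 3.2.** *For each $r$ there is $c(r)$ such that the following holds. Let $K\ge4$, $0<\epsilon\le1/16$ and $n\ge(K/\epsilon)^{c(r)}$. If a deterministic method finds an $\epsilon$-solution of every problem in $\mathcal Z(n,K)$ with at most $k$ queries of width $r$, then*

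$$k+1>\frac{H-1}2\ln\frac1{8\epsilon},\qquad H=K/2.$$

*For $\mathcal Z_s(n,K)$ the same holds with $H=\sqrt{K/2}$.*

*Proof.* Suppose that the inequality fails. Then $\lambda=(H-1)/(H+1)$ satisfies $\lambda^{k+1}\ge8\epsilon$. Put

$$L=4k+3,\quad\rho=\frac{K-2}{K+2},\quad\gamma=\frac\rho{1+\sigma},\quad\eta=\frac{\epsilon^4}{100KL^2},\quad\theta=\frac{\eta^2}{3L}.$$

Let $q_1=-1$, and let $q_l=\eta$ for $l\ne1$.

Start from $P=\eta^2\mathbf 1\mathbf 1^T$, $X=\{0\}$ and $i_0=1$. Apply Proposition 3.2 with $a=i_t$ to obtain $i_{t+1}$, always placing the earlier path indices in $\mathcal B$. Use the $k$ queries of the method first, and then dummy queries up to length $L$. As before, make two continuations whose new path indices are disjoint. Throughout, $\dim X\le rL$ and $|\mathcal B|\le2L$. Since $L$ and $1/\theta$ are polynomially bounded in $K/\epsilon$, condition (3.4) holds for a suitable $c(r)$.

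For either continuation, let $\mathcal I=(i_0,\dots,i_L)$. By (ii),

$$A=I-\gamma\sum_{s<L}\big(e_{i_{s+1}}e_{i_s}^T+\sigma e_{i_s}e_{i_{s+1}}^T\big)-\Delta,\qquad0\le\Delta_{ij}\le2\eta^2.$$

This is a Z-matrix with positive diagonal, and it is symmetric if $\sigma=1$. We have $A_{\mathcal I\mathcal I}=T-\Delta_{\mathcal I\mathcal I}$ with $T=I-\gamma(J+\sigma J^T)$, where

$$\|I-T\|\le\rho,\qquad\|T^{-1}\|\le\frac1{1-\rho}\le K,\qquad\|\Delta_{\mathcal I\mathcal I}\|\le4L\eta^2\le\frac\eta K.$$

The Neumann series shows that $A_{\mathcal I\mathcal I}$ is an M-matrix with condition number at most $\frac{1.1}{0.9}\cdot\frac{1+\rho}{1-\rho}\le K$.

Let $\bar u=T^{-1}(1,0,\dots,0)^T$, so that $\bar u_0\ge1$. If $\sigma=0$, then $\gamma=\lambda$. If $\sigma=1$, then $\gamma(\lambda+1/\lambda)=1$. Solving the recurrence gives

$$\bar u_s=\bar u_0\lambda^sw_s,\qquad w_s=\frac{1-\sigma\lambda^{2(L+1-s)}}{1-\sigma\lambda^{2(L+1)}}.$$

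The function $w_s$ is concave and nonincreasing in $s$, so $1-s/(L+1)\le w_s\le1$. In particular, $\bar u_s\ge\epsilon^4/(2L)$ for all $s\le L$. With $\Sigma=\sum_{s\le k}\lambda^{2s}$, we also have

$$\|\bar u\|^2\le4\bar u_0^2\Sigma,\qquad\sum_{s=k+1}^{2k+1}\bar u_s^2\ge\tfrac14\bar u_0^2\lambda^{2k+2}\Sigma\ge4\epsilon^2\|\bar u\|^2. \tag{3.6}$$

The vector $u=-A_{\mathcal I\mathcal I}^{-1}q_{\mathcal I}$ satisfies

$$\|u-\bar u\|\le2K\big(\|\Delta_{\mathcal I\mathcal I}\|\|\bar u\|+\eta\sqrt L\big)\le4KL\eta=\frac{\epsilon^4}{25L}.$$

Hence $0.9\bar u\le u\le1.1\bar u$. Its extension $x$ by zeros satisfies $(Ax+q)_l\ge\eta-2\eta^2\|u\|_1>0$ for $l\notin\mathcal I$. By Lemma 1.2, $x=x^*$, and the problem lies in the required class.

By (3.6), the two solutions are at distance at least $0.9\cdot2\sqrt2\,\epsilon\|\bar u\|$. The sum of their norms is at most $2.2\|\bar u\|$. This gives (3.1). □

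**Remark 3.1.** The lower bounds apply to a single time step of any length. In (1.1) take $Q=B=0$, $C=I$, $f=0$, $g(t)=tq$ and $u(0)=0$. With the least element selection, the first step (1.2) has the solution $u=h^2x^*$. Thus shortening the step does not reduce the worst-case cost of a given relative accuracy.

## 4 On the parallel complexity of ZLCP (1.3)

Section 3 does not cover methods that inspect the entries of $A$. We now allow any computation and measure its parallel depth. Linear systems with integer data can be solved by circuits of polynomial size and polylogarithmic depth [3]. A lower bound on depth therefore also limits the number of rounds of linear solves, provided that the work between rounds is similarly parallel.

### 4.1 Encoding a circuit by a ZLCP

Consider a circuit with one output, depth $D\ge1$, and size $S\ge4$, counting inputs and gates. We may assume that all gates are NAND gates with two inputs. Name the nodes by elements of $\{0,1\}^m$, where $m=\lceil\log S\rceil$. Let $\mathbb F$ be the field with $p$ elements, for an odd prime $p$ chosen later.

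For a given input, let $V_d(z)$ be the multilinear polynomial over $\mathbb F$ with the following values on $\{0,1\}^m$. At a node of depth at most $d$ it equals the value of that node, and elsewhere it is zero. Let $W_d(z,x,y)$ be the multilinear extension of the indicator that $z$ is a gate of depth $d$ with first input $x$ and second input $y$. Then

$$V_d(z)-V_{d-1}(z)=\sum_{x,y\in\{0,1\}^m}W_d(z,x,y)\big(1-V(x)V(y)\big) \tag{4.1}$$

both for $V=V_{d-1}$ and for $V=V_d$. Indeed, the two sides are multilinear in $z$ and agree on $\{0,1\}^m$.

We use lists of polynomials in $(z,x,y)\in\mathbb F^{3m}$ of degree at most two in each variable. The polynomials depend on the input of the circuit. We say that $g$ is *determined* by a list $G$ if there is a coordinate direction such that, on every line $\ell$ in that direction,

$$g|_\ell=\Phi_\ell(G|_\ell).$$

Here $\Phi_\ell$ maps lists of univariate polynomials of degree at most two to such polynomials. Neither the direction nor the maps may depend on the input. A *move* appends a polynomial determined by the list, or deletes a polynomial determined by the rest of the list.

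**Lemma 4.1.** *There is a sequence $G^0=(V_0(z)),G^1,\dots,G^T$ of lists of length $O(m)$, each obtained from its predecessor by a move that does not depend on the input. The number $T=O(Dm)$ does not depend on $p$. For $t\ge T/2$, a designated member of $G^t$ is the constant polynomial equal to the output of the circuit.*

*Proof.* Each of the following operations gives a determined polynomial, provided that the degree bound is kept:

- substituting a constant or another variable for one variable;
- summing over the values $0$ and $1$ of one variable;
- applying a fixed function of the point and of the values of the list at that point.

For the first two, use the direction of the variable concerned. For the third, use any direction. On lists that never occur, define $\Phi_\ell$ arbitrarily.

Starting from $V(z)$, we reach $V(x)$ and $V(y)$ by $2m$ substitutions. We then append $W_d(1-V(x)V(y))$ and sum out $x$ and $y$ in $2m$ further moves. Call these $4m+1$ polynomials the auxiliary polynomials of $V$. They obey the degree bound, and by (4.1) the last of them is $V_d-V_{d-1}$.

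To pass from $(V_{d-1})$ to $(V_d)$, append the auxiliary polynomials of $V_{d-1}$, append $V_d$, and delete the auxiliary polynomials in reverse order. Then append the auxiliary polynomials of $V_d$, delete $V_{d-1}$, and again delete the auxiliary polynomials in reverse order.

From $V_D$, another $m$ substitutions give the output as a constant polynomial. Finally, double the number of moves by alternately appending and deleting the zero polynomial. □

**Theorem 4.1.** *For every circuit as above there are a Z-matrix $A$ of order $n=2^{O(\log^2S)}$, index sets $\mathcal O_0,\mathcal O_1$, and an integer $K\le n$ with $K=O(D\log S)$, all independent of the input, with the following properties. Each input gives a vector $q$ such that:*

*(i) the entries of $A$ and $q$ are integers in $[-n,n]$, and each entry of $q$ is computable from the input in size polynomial in $S$ and depth polylogarithmic in $S$;*

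*(ii) the problem $(A,q)$ lies in $\mathcal Z(n,K)$;*

*(iii) if the output is $b$, every $1/5$-solution $x$ satisfies $\|x_{\mathcal O_b}\|>\|x_{\mathcal O_{1-b}}\|$.*

*The same holds with a symmetric $A$ and $K=O(D^2\log^2S)$.*

*Proof.* Put $L=2T$. An index of $A$ is a triple consisting of a layer $l\in\{0,\dots,L\}$, a site $\xi\in\mathbb F^{3m}$, and a label.

In layer $2t$, a label is a vector with one field element for each member of $G^t$. The *true* label is $G^t(\xi)$.

In layer $2t+1$, let $\ell$ be the line through $\xi$ in the direction of the move from $G^t$ to $G^{t+1}$. A label assigns a polynomial of degree at most two on $\ell$ to each member of the shorter of these two lists. The true label consists of the actual restrictions.

By means of $\Phi_\ell$, a label in layer $2t+1$ predicts the restrictions of both lists to $\ell$. It therefore predicts one label at each of the $p$ sites of $\ell$, in each of the layers $2t$ and $2t+2$. Join the index to these $2p$ predicted indices. The resulting graph does not depend on the input.

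Let $\mathcal I$ be the set of true indices. The graph has two properties.

(a) A true index has exactly $p$ true neighbours in each adjacent layer. This holds because true labels predict true labels and every line has $p$ sites.

(b) A false index has at most two true neighbours in each adjacent layer. In an even layer it has none. In an odd layer, one of its polynomials is wrong. This polynomial corresponds to a member of both lists, and it agrees with the correct restriction at no more than two points.

Let $N$ be the $0$–$1$ matrix with $N_{ij}=1$ when $i$ and $j$ are joined and $i$ lies in the layer after that of $j$. In the two cases of the theorem, put

$$A=pI-N\qquad\text{or}\qquad A=p\Theta-N-N^T.$$

Here $\Theta$ is diagonal, with entries one in layer $L$ and two elsewhere. Let $\chi$ be the indicator vector of the true indices of layer zero, and put $q=5\cdot\mathbf 1-p\chi$.

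Define $w$ on $\mathcal I$ by giving it, in layer $l$, the value

$$l+1\qquad\text{or}\qquad\sum_{s=0}^l(L+1-s),$$

respectively. By (a), in both cases

$$A_{\mathcal I\mathcal I}\mathbf 1=p\chi_{\mathcal I},\qquad A_{\mathcal I\mathcal I}w=p\mathbf 1. \tag{4.2}$$

So $A_{\mathcal I\mathcal I}$ is an M-matrix. Choose a prime $p$ between $50\|w\|_\infty$ and $100\|w\|_\infty$, and define

$$x_{\mathcal I}=\mathbf 1-5w/p,\qquad x_i=0\quad(i\notin\mathcal I).$$

The entries of $x_{\mathcal I}$ lie in $[0.9,1]$. By (4.2), $Ax+q$ vanishes on $\mathcal I$. By (b), its other entries are at least $5-4>0$. Lemma 1.2 gives $x=x^*$.

In the first case, $N_{\mathcal I\mathcal I}/p$ has row and column sums at most one, and its $(L+1)$st power vanishes. Hence $\kappa(A,q)\le2(L+1)$. In the symmetric case, $\|A_{\mathcal I\mathcal I}\|\le4p$, and (4.2) gives

$$\|A_{\mathcal I\mathcal I}^{-1}\|\le\|A_{\mathcal I\mathcal I}^{-1}\|_\infty=\|w\|_\infty/p.$$

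Hence $\kappa(A,q)\le2(L+1)(L+2)$. Taking these bounds as $K$ proves (ii).

We have $K\le p$ and $p^3\le n\le(L+1)p^{O(m)}=2^{O(\log^2S)}$. Each $V_0(\xi)$ is a fixed linear form modulo $p$ in the input bits. This proves (i).

For $b\in\{0,1\}$, let $\mathcal O_b$ consist of the indices in layers $2t\ge T$ whose label gives the value $b$ to the designated polynomial. If the output is $b$, then $\mathcal O_b$ contains at least a quarter of $\mathcal I$, while $\mathcal O_{1-b}$ is disjoint from $\mathcal I$. So $\|x^*_{\mathcal O_b}\|\ge0.45\|x^*\|$ and $x^*_{\mathcal O_{1-b}}=0$. This proves (iii). □

### 4.2 Equivalence with general depth reduction

We say that $\mathcal Z$ *has depth exponent* $a\ge0$ if there is a constant $c$ with the following property. For all integers $n\ge4$ and $1\le K\le n$, some Boolean circuit of size at most $2^{(\log n)^c}$ and depth at most $K^a(\log n)^c$ computes a $1/5$-solution, in fixed-point notation, of every problem in $\mathcal Z(n,K)$ with integer data in $[-n,n]$. The definition for $\mathcal Z_s$ is the same. Circuits have bounded fan-in and need not be uniform.

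**Theorem 4.2.** *The classes $\mathcal Z$ and $\mathcal Z_s$ have depth exponents $1$ and $1/2$, respectively. Moreover, the following statements are equivalent.*

*(i) $\mathcal Z$ has a depth exponent smaller than $1$.*

*(ii) $\mathcal Z_s$ has a depth exponent smaller than $1/2$.*

*(iii) For each $\delta>0$ there is $c$ such that every circuit of size $S\ge4$ and depth $D$ has an equivalent circuit of size at most $2^{(\log S)^c}$ and depth at most $D^\delta(\log S)^c$.*

*Proof.* In Algorithm 2.1, both $x^k$ and $\alpha^{k+1}$ are obtained from $(A,q,\alpha^k)$ by determinants of matrices formed from the original data. An iteration therefore has polynomial size and polylogarithmic depth [3], and the lengths of numbers do not accumulate. By Theorem 2.1, a $1/8$-solution is reached after $O(K)$ iterations, or $O(\sqrt K)$ in the symmetric case. Some $q_i$ is at most $-1$, so $\|x^*\|\ge1/n$. Rounding to $O(\log n)$ binary places thus gives a $1/5$-solution. This proves the first assertion.

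If (iii) holds, apply it with $\delta=1/3$ to each output bit of these circuits. This gives (i) and (ii).

Conversely, suppose that (i) or (ii) holds with exponent $a$. Put $\tau=a$ or $\tau=2a$, respectively, so that $\tau<1$. Given a circuit, fix the matrix $A$ of Theorem 4.1. Compute $q$ from the input, apply the assumed solver, and compare the two squared norms in Theorem 4.1(iii). The result is an equivalent circuit of size $2^{(\log S)^{O(1)}}$ and depth $D^\tau(\log S)^{O(1)}$.

Apply this transformation $j$ times, where $\tau^j\le\delta$. Since $j$ is a constant, the size remains quasi-polynomial in $S$, and the depth becomes $D^{\tau^j}(\log S)^{O(1)}$. This proves (iii). □

**Remark 4.1.** Statement (iii) would give every polynomial-time problem circuits of quasi-polynomial size whose depth is an arbitrarily small power of the input length. The classical general depth reduction gives only $O(S/\log S)$ [18]. Statement (iii) has not been disproved, so Theorem 4.2 is a conditional lower bound. Since $A$ in Theorem 4.1 does not depend on the input, the bound also applies when $A$ has been preprocessed and only $q$ varies, as in time-stepping.

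## 5 Concluding remarks

We determined the worst-case order of the number of linear systems that a deterministic method needs for the least element solution of a ZLCP. For simple queries it is $\min\{n,K\log(1/\epsilon)\}$. For queries of fixed width in sufficiently high dimension it is $K\log(1/\epsilon)$, or $\sqrt K\log(1/\epsilon)$ for symmetric matrices. The Newton method attains these orders without knowing $K$. Lowering either exponent of $K$ by an arbitrary parallel algorithm of quasi-polynomial size is equivalent to a depth reduction for all circuits.

Here $K$ bounds the condition number on the support of the solution only. The lower bounds therefore say nothing about M-matrices that are well conditioned as a whole. We leave open whether the unconditional bounds extend to randomized methods, and what the sharp dependence on $n$ is when transposes are allowed.

## References

[1] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization. Math. Program., 178 (2019), 327-360.

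[2] C.H. Bennett, Logical reversibility of computation. IBM J. Res. Develop., 17 (1973), 525-532.

[3] S.J. Berkowitz, On computing the determinant in small parallel time using a small number of processors. Inform. Process. Lett., 18 (1984), 147-150.

[4] A. Berman and R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences. Academic Press, New York, 1979.

[5] R. Chandrasekaran, A special case of the complementary pivot problem. Opsearch, 7 (1970), 263-268.

[6] L. Chen, R. Peng and D. Wang, $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629, 2021.

[7] X. Chen and S. Xiang, Newton iterations in implicit time-stepping scheme for differential linear complementarity systems. Math. Program., 138 (2013), 579-606.

[8] R.W. Cottle, J.-S. Pang and R.E. Stone, The Linear Complementarity Problem. Academic Press, Boston, 1992.

[9] L. Fortnow and C. Lund, Interactive proof systems and alternating time-space complexity. Theoret. Comput. Sci., 113 (1993), 55-73.

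[10] S. Goldwasser, Y.T. Kalai and G.N. Rothblum, Delegating computation: interactive proofs for muggles. J. ACM, 62 (2015), Article 27.

[11] Y.T. Kalai, R. Raz and O. Regev, On the space complexity of linear programming with preprocessing. Proc. ITCS, 2016.

[12] C.-H. Liu, A. Sidford and T.-W. Tu, Near-optimal parallel M-matrix scaling. arXiv:2610.22302, 2026.

[13] C. Lund, L. Fortnow, H. Karloff and N. Nisan, Algebraic methods for interactive proof systems. J. ACM, 39 (1992), 859-868.

[14] O.L. Mangasarian, Linear complementarity problems solvable by a single linear program. Math. Program., 10 (1976), 263-270.

[15] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, New York, 1983.

[16] C.H. Papadimitriou and J.N. Tsitsiklis, The complexity of Markov decision processes. Math. Oper. Res., 12 (1987), 441-450.

[17] I.P.A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

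[18] M.S. Paterson and L.G. Valiant, Circuit size is nonlinear in depth. Theoret. Comput. Sci., 2 (1976), 397-400.

[19] O. Reingold, G.N. Rothblum and R.D. Rothblum, Constant-round interactive proofs for delegating computation. Proc. STOC, 2016.

[20] Z. Sun and X. Yang, A generalized Newton method for a class of discrete-time linear complementarity systems. European J. Oper. Res. (2020), doi:10.1016/j.ejor.2020.03.058.

[21] A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. Proc. STOC, 2025; arXiv:2504.20619.

[22] Z. Wei and M. Yang, A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339, 2026.

[23] B. Zhou, Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.
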